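# THE SUPPORT OF A BIVARIATE BETA-STACY PRIOR: A SHORT PROOF BY RESAMPLING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Bulla, Muliere and Walker (2007) model two integer lifetimes as $(A+B,A+C)$, with independent beta-Stacy priors for the laws of the three independent components. Their main result says that, for positive parameters and under certain summability conditions, the prior charges every Kullback-Leibler neighborhood of a distribution of this form. We give a short and complete proof, based on redrawing finitely many hazards. The proof shows that the summability conditions can be replaced by a necessary and sufficient one: the divergence is finite with positive prior probability. For positive parameters and uncensored samples, the same construction gives posterior consistency at every distribution of this form, with no summability condition.

*Key words and phrases:* Bayesian nonparametrics, beta-Stacy process, coupling, Kullback-Leibler support, posterior consistency.

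## 1. Introduction

A basic question about a prior for paired lifetimes is which distributions it is able to learn from data.

The question is delicate even for integer observations, where natural-looking priors can be inconsistent (Freedman and Diaconis (1983)). The usual way to settle it is the theorem of Schwartz (1965): if every Kullback-Leibler neighborhood of the sampling distribution has positive prior mass, then the posterior is weakly consistent there.

For a single variable much is known. Freedman (1963) proved consistency of tail-free priors on the integers, and Lavine (1994) verified Schwartz's condition for suitable Pólya trees. Walker and Muliere (1997) introduced the beta-Stacy process, whose discrete version has the independent beta hazards of Hjort (1990). Bulla, Muliere and Walker (2007), henceforth BMW, combined three such processes into a bivariate prior. Their main result, Proposition 5, gives conditions under which this prior satisfies Schwartz's condition. Souto Arias and Cirillo (2021) later applied the model to annuities. We know of no proof of that proposition besides the original one.

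The original argument first shows that the divergence is almost surely finite, using a series expansion of the incomplete beta function. It then uses the generalized Dirichlet distribution to make a finite part of the divergence small. One step is left out: the finite part and the remainder are dependent, and they must be small simultaneously.

Here we start from a draw with finite divergence and redraw its first hazards. With positive probability, the new distribution nearly dominates the target on a large square and keeps a fixed fraction of the old distribution everywhere. The fraction does not depend on the square, so a single inequality controls both parts of the divergence. This uses only that the hazards are independent and have full support. For finiteness we keep the bound of BMW, replacing the incomplete beta calculation by the classical digamma formula.

The ingredients have precedents. Separating finitely many splitting variables from the rest is the idea behind the results of Freedman (1963) and Lavine (1994). Changing finitely many coordinates of an event of positive probability is the finite-energy argument of percolation (Newman and Schulman (1981)). Mixing in a small multiple of a reference distribution is a standard way to control a logarithm. What we add is the coupling that lets these ideas pass through the convolution.

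The paper is organized as follows. Section 2 fixes notation. Section 3 constructs the coupling and states the main result. Section 4 treats consistency for uncensored data, and Section 5 gives an example. The whole proof of the main result consists of Proposition 1 and the first proof in the Appendix. No result of BMW is assumed.

## 2. Preliminaries

Distributions on $\mathbb N_0=\{0,1,\ldots\}$ and on $\mathbb N_0^2$ are identified with their probability functions. Inequalities between vectors are componentwise.

**Definition 1.** Let $\alpha_j,\beta_j>0$, $j\in\mathbb N_0$, satisfy $\prod_j\beta_j/(\alpha_j+\beta_j)=0$. A beta-Stacy process with these parameters is the random sequence

$$w_j=u_j\prod_{k<j}(1-u_k),\qquad j\in\mathbb N_0, \tag{2.1}$$

where the hazards $u_j\sim\mathrm{Beta}(\alpha_j,\beta_j)$ are independent.

The product condition, which is part of the model of BMW, says that $\sum_jw_j=1$ almost surely.

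For distributions $a,b,c$ on $\mathbb N_0$, put

$$\Phi(a,b,c)_{ij}=\sum_{k=0}^{i\wedge j}a_k\,b_{i-k}\,c_{j-k}. \tag{2.2}$$

This is the law of $(X,Y)=(A+B,A+C)$ when $A,B,C$ are independent with laws $a,b,c$. The set of all distributions of the form (2.2) is denoted by $\mathcal P_{c2}$.

**Definition 2.** The prior $\Pi_2$ is the law of $p=\Phi(a,b,c)$, where $a,b,c$ are independent beta-Stacy processes with positive parameters $(\alpha_j^A,\beta_j^A)$, $(\alpha_j^B,\beta_j^B)$ and $(\alpha_j^C,\beta_j^C)$, as in Definition 1.

The Kullback-Leibler divergence is $K(q,w)=\sum_zq_z\log(q_z/w_z)$, where terms with $q_z=0$ vanish. Since

$$x\log(x/y)\ge x-y\ge -y, \tag{2.3}$$

the negative terms add up to at least $-1$. Thus the series converges absolutely whenever $K(q,w)<\infty$.

Finally, for a distribution $q$ on $\mathbb N_0$, let $\bar q_j=\sum_{k>j}q_k$ and

$$
\Lambda(q;\alpha,\beta)=\sum_{j=0}^\infty\big[q_jL(\alpha_j,\beta_j)+\bar q_jL(\beta_j,\alpha_j)\big],
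\qquad
L(s,t)=\sum_{n=0}^\infty\frac{t}{(s+n)(s+t+n)}.
$$

In the notation of BMW, the term $n=0$ of $L(s,t)$ is $t/(s(s+t))$ and the other terms add up to $t\,T(s,t)$. So $\Lambda(q;\alpha,\beta)<\infty$ is exactly their pair of conditions (3.7) and (3.8).

## 3. A Coupling of the Prior with Itself

### 3.1. Definition

Fix $M\ge1$ and let $D_M=\{0,\ldots,M-1\}^2$. Obtain $a',b',c'$ from $a,b,c$ by replacing the first $M$ hazards of each with fresh independent copies, keeping all later hazards. Then

$$p=\Phi(a,b,c)\qquad\text{and}\qquad p'=\Phi(a',b',c')$$

both have law $\Pi_2$.

**Proposition 1.** *Let $p^o\in\mathcal P_{c2}$ and $0<\eta<1/2$. Given $(a,b,c)$, the event $G$ that*

$$p'\ge(1-2\eta)^3p^o\ \text{ on }D_M\qquad\text{and}\qquad p'\ge\eta^3p\ \text{ on }\mathbb N_0^2 \tag{3.1}$$

*has positive conditional probability, almost surely.*

**Proof.** Write $p^o=\Phi(a^o,b^o,c^o)$. For a distribution $w$ on $\mathbb N_0$, let

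$$h(w)=\Big(w_0,\ldots,w_{M-1},\ \sum_{j\ge M}w_j\Big),$$

a point of the probability simplex $\Delta\subset\mathbb R^{M+1}$. The vector $h(a')$ is the image of the fresh hazards under a continuous map of $[0,1]^M$ onto $\Delta$. It is therefore independent of $(a,b,c)$ and has full support in $\Delta$. The inequality

$$h(a')>(1-2\eta)\,h(a^o)+\eta\,h(a) \tag{3.2}$$

places $h(a')$ in a relatively open subset of $\Delta$. This subset is nonempty, because the entries on the right are nonnegative with sum $1-\eta<1$. So (3.2) has positive conditional probability.

Suppose (3.2) holds. For $j<M$ it gives $a'_j\ge(1-2\eta)a_j^o$ and $a'_j\ge\eta a_j$. For $j\ge M$ the shared hazards cancel in (2.1), so $a'_j/a_j$ is the ratio of the last entries of $h(a')$ and $h(a)$. This ratio also exceeds $\eta$.

The same applies to $b$ and $c$, and the three events are conditionally independent. On their intersection, (2.2) gives (3.1), since only indices below $M$ occur in (2.2) when $(i,j)\in D_M$. $\square$

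### 3.2. The support of $\Pi_2$

The first assertion below is Proposition 5 of BMW. The proof is in the Appendix.

**Proposition 2.** *Let $\Pi_2$ be as in Definition 2, and let $p^o\in\mathcal P_{c2}$ have marginals $p_X^o$ and $p_Y^o$. If*

$$\Lambda(p_X^o;\alpha^B,\beta^B)<\infty\qquad\text{and}\qquad\Lambda(p_Y^o;\alpha^C,\beta^C)<\infty, \tag{3.3}$$

*then*

$$\Pi_2\big[p:K(p^o,p)<\varepsilon\big]>0\qquad\text{for every }\varepsilon>0. \tag{3.4}$$

*More generally, with or without (3.3), property (3.4) holds if and only if*

$$\Pi_2\big[p:K(p^o,p)<\infty\big]>0. \tag{3.5}$$

As in BMW, no summability is required of the parameters of $A$.

**Remark 1.** The other two support results of BMW need no separate argument.

Their Proposition 4 says that a beta-Stacy process $b$ charges all Kullback-Leibler neighborhoods of $q$ when $\Lambda(q;\alpha^B,\beta^B)<\infty$. To get it, take $p^o=\Phi(\delta_0,q,\delta_0)$, where $\delta_0$ is the point mass at zero. Then (3.3) holds, and $p_{i0}=a_0b_ic_0\le b_i$ gives $K(q,b)\le K(p^o,p)$.

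Their Proposition 3 says that the weak support of $\Pi_2$ contains $\mathcal P_{c2}$. On $G$, the total variation distance between $p'$ and $p^o$ is at most $1-(1-2\eta)^3p^o(D_M)$, which can be made arbitrarily small.

**Remark 2.** The original proofs of Propositions 4 and 5 of BMW conclude from two facts: the expected cross-entropy is finite, and finite initial segments of the weights have full support. These facts alone do not suffice, even in one dimension.

To see this, take $q$ with infinite support and $\Lambda(q;\alpha,\beta)<\infty$, and condition the law of $w$ in (2.1) on $K(q,w)>1$. Given $M$, choose $j\ge M$ with $q_j>0$. By (2.3), $K(q,w)\ge q_j\log(q_j/u_j)-1$. Hence a small value of $u_j$ forces the conditioning event, whatever the first $M$ hazards are. The conditioned law therefore keeps both properties, yet gives no mass to $\{K(q,w)\le1\}$. The second inequality in (3.1) supplies the missing control of the remainder.

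## 4. Consistency of the Posterior

Under (3.3), Proposition 2 and Schwartz's theorem give weak consistency at $p^o$. The coupling gives more, because (3.1) also compares likelihoods. Let $H^2(p,q)=\sum_z(\sqrt{p_z}-\sqrt{q_z})^2$ be the squared Hellinger distance.

**Proposition 3.** *Let $\Pi_2$ be as in Definition 2, and let $Z_1,Z_2,\ldots$ be independent uncensored observations from $p^o\in\mathcal P_{c2}$. For every $\varepsilon>0$, almost surely,*

$$\limsup_{n\to\infty}\frac1n\log\Pi_2\big[p:H^2(p,p^o)\ge\varepsilon\ \big|\ Z_1,\ldots,Z_n\big]\le-\varepsilon.$$

*In particular, the posterior is Hellinger consistent, and hence weakly consistent, at $p^o$.*

This is an analogue for $\Pi_2$ of Freedman's (1963) theorem on tail-free priors. The proof, in the Appendix, bounds the posterior mass of a set by matching its points with points of higher likelihood. A comparison of this kind is used in another setting by Hoffmann, Rousseau and Schmidt-Hieber (2015).

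## 5. An Example

Suppose that all six parameter sequences lie in a compact subinterval of $(0,\infty)$. For such parameters, BMW deduce from their Proposition 5 that the posterior is consistent throughout $\mathcal P_{c2}$. However, the values of $L$ are then bounded away from zero and infinity, so (3.3) holds exactly when both marginals of $p^o$ have finite mean.

If a mean is infinite, (3.4) itself fails. Indeed, $Ea_k,Eb_k,Ec_k\le\rho^k$ for some $\rho<1$. For small $s>0$, the variable $W=\sum_{i,j}p_{ij}e^{s(i+j)}$ thus has finite expectation. Applying (2.3) with $x=p^o_{ij}$ and $y=p_{ij}e^{s(i+j)}$ gives

$$K(p^o,p)\ge s\sum_{i,j}(i+j)p_{ij}^o-W=\infty\qquad\text{a.s.}$$

An instance is $p^o=\Phi(\delta_0,q,q)$ with $q_j=1/((j+1)(j+2))$. Schwartz's theorem does not apply to it. Proposition 3 shows that the consistency asserted by BMW nevertheless holds for uncensored samples.

## Appendix. Proofs of Propositions 2 and 3

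**Proof of Proposition 2.** Clearly (3.4) implies (3.5). Two implications remain.

*(3.3) implies (3.5).* Let $u\sim\mathrm{Beta}(s,t)$ and $\psi=\Gamma'/\Gamma$. Differentiating the beta integral in $s$ and using the series for $\psi$ (Abramowitz and Stegun (1964), 6.3.16), we have

$$E[-\log u]=\psi(s+t)-\psi(s)=\sum_{n=0}^\infty\Big(\frac1{s+n}-\frac1{s+t+n}\Big)=L(s,t).$$

By symmetry, $E[-\log(1-u)]=L(t,s)$. Following BMW, use $p_{ij}\ge a_0b_ic_j$ and $p_{ij}^o\le1$. By (2.1) and Tonelli's theorem,

$$
\begin{aligned}
E\,K(p^o,p)&\le\sum_{i,j}p_{ij}^o\,E[-\log(a_0b_ic_j)]\\
&=L(\alpha_0^A,\beta_0^A)+\Lambda(p_X^o;\alpha^B,\beta^B)+\Lambda(p_Y^o;\alpha^C,\beta^C)<\infty.
\end{aligned}
$$

*(3.5) implies (3.4).* Choose $\eta\in(0,1/2)$ with $-3\log(1-2\eta)<\varepsilon/2$, and put

$$R_M(p)=\sum_{z\notin D_M}p_z^o\log\frac{p_z^o}{\eta^3p_z}.$$

When $K(p^o,p)<\infty$, this is the tail of an absolutely convergent series and tends to zero as $M\to\infty$. By (3.5) and countable additivity, there is a nonrandom $M$ for which $\{R_M(p)<\varepsilon/2\}$ has positive probability. Use this $M$ in the coupling. The event depends only on $(a,b,c)$, so by Proposition 1 its intersection with $G$ has positive probability. On that intersection, (3.1) gives

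$$K(p^o,p')\le-3\log(1-2\eta)+R_M(p)<\varepsilon.$$

Since $p'$ has law $\Pi_2$, this proves (3.4). $\square$

**Proof of Proposition 3.** Fix $M\ge1$ and $\eta\in(0,1/2)$. We first show that $P[G\mid a,b,c]\ge\gamma$ for a constant $\gamma>0$.

Adding $r=\eta/(M+1)$ to each entry on the right of (3.2) gives a point $x\in\Delta$, and (3.2) holds whenever $\|h(a')-x\|_\infty<r$. Cover $\Delta$ by finitely many open sup-norm balls of radius $r/2$ centered in $\Delta$. One of them contains $x$, and all its points are at distance less than $r$ from $x$. The conditional probability of (3.2) is therefore at least the smallest mass that the law of $h(a')$ gives to these balls, which is positive. Multiplying the bounds for $a$, $b$ and $c$ gives $\gamma$.

Let $\hat p$ be the empirical distribution of $Z_1,\ldots,Z_n$, and let $\ell_n(p)=\prod_{k\le n}p_{Z_k}$. Fix a sample path that stays in the support of $p^o$ and along which $\hat p_z\to p_z^o$ for all $z$. Almost every path has these properties. Put

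$$S=\{z\in D_M:p_z^o>0\},\qquad\tau=p^o(D_M^c),\qquad V=\{p:H^2(p,p^o)\ge\varepsilon\}.$$

On $G$, (3.1) and $\log x\le2(\sqrt x-1)$ give $\ell_n(p)\le e^{nf_n(p)}\ell_n(p')$, where

$$f_n(p)=2\sum_{z\in S}\hat p_z\Big(\sqrt{p_z/p_z^o}-1\Big)-3\log(1-2\eta)-3\hat p(D_M^c)\log\eta.$$

Let $s_n=\sup_Vf_n$. Taking expectations over the coupling, with the data fixed,

$$\gamma\,E[\mathbb 1_V(p)\ell_n(p)]\le E[\mathbb 1_G\mathbb 1_V(p)\ell_n(p)]\le e^{ns_n}E[\ell_n(p')]=e^{ns_n}E[\ell_n(p)].$$

The last expectation is positive, since all $p_z>0$ almost surely. Bayes' formula now yields $\Pi_2[V\mid Z_1,\ldots,Z_n]\le e^{ns_n}/\gamma$.

As $S$ is finite and $0\le p_z\le1$, the functions $f_n$ converge uniformly in $p$ to the same expression with $p^o$ in place of $\hat p$. Moreover,

$$2\sum_{z\in S}\big(\sqrt{p_zp_z^o}-p_z^o\big)\le-H^2(p,p^o)+2\tau.$$

Hence

$$\limsup_{n\to\infty}\frac1n\log\Pi_2[V\mid Z_1,\ldots,Z_n]\le-\varepsilon+\tau(2-3\log\eta)-3\log(1-2\eta).$$

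The left side depends on neither $M$ nor $\eta$. Let $M\to\infty$, so that $\tau\to0$, and then let $\eta\to0$. $\square$
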